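\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HX}{\mathcal H_{\X}}
\newcommand{\HY}{\mathcal H_{\Y}}
\newcommand{\EE}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\es}{\eta_\star}
\newcommand{\fs}{f_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{\bfseries Minimax Rates under Continuous Target Shift:\\ Density Ratio Estimation, Adaptation and Weighted Regression}
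\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the ratio of test to training output densities under continuous target shift, from $n$ labeled training pairs and $m$ unlabeled test inputs. For $m=n$ and a source condition of order $\iota$, \citet{LG} proved that a spectral algorithm converges at rate $n^{-\iota/(2\iota+2)}$ in a reproducing kernel Hilbert space (RKHS), and described this rate as minimax optimal. We show that it is not. Under their assumptions the minimax rate is $N^{-\iota/(2\iota+1)}$, where $N=\min\{n,m\}$. This holds in both the RKHS norm and the $L^2$ norm, for every nondegenerate pair of kernels. It is the case $p=1$ of a capacity-dependent rate $N^{-\iota/(2\iota+p)}$, which we prove together with a matching lower bound whenever $\iota+p\ge1$. A data-driven parameter choice attains these rates, with no loss for $p=1$ and with an iterated logarithm for $p<1$. We also obtain faster rates for the resulting importance-weighted regression and show that they cannot be improved under our assumptions.

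\medskip\noindent\textbf{Keywords:} target shift, density ratio estimation, minimax lower bound, spectral algorithm, balancing principle, importance weighting
\end{abstract}

\section{Introduction}

A predictor is often used on a population that differs from the one it was trained on. Importance weighting corrects for the difference by multiplying each training loss by the ratio of the test density to the training density \citep{Shi}. Under \emph{target shift}, the two populations share the law of the input given the output, so this ratio is a function of the output. Test outputs are not observed, and the ratio has to be recovered from its effect on the test inputs. For finitely many classes this means solving a linear system \citep{Lip}. For a continuous output it means solving an ill-posed equation whose operator is itself estimated.

\citet{LG} recently gave a finite-sample analysis of the continuous problem. They write it as an equation $U\es=u$ between two RKHSs and apply a spectral algorithm. If $\es$ lies in the range of $(U^*U)^\iota$ and both samples have size $n$, their Theorem~1 bounds the RKHS error by a multiple of
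\begin{equation}\label{eq:old}
n^{-\frac{\iota}{2\iota+2}}\log(4/\delta)
\end{equation}
with probability $1-\delta$. They infer optimality from the lower bounds for kernel regression of \citet{CDV}, and they leave the optimal $L^2$ rate open. Those lower bounds concern a different statistical model, and it turns out that they do not carry over.

\medskip\noindent\textbf{Contributions.} We keep the density ratio estimator of \citet{LG} and change its tuning and its analysis. Let $N$ be the smaller of the two sample sizes.
\begin{itemize}
\item \textbf{Faster rates for the density ratio.} With no further assumption, \eqref{eq:old} improves to $(\log(10/\delta)/N)^{\iota/(2\iota+1)}$. Under a capacity condition with exponent $p\le1$, the power increases to $\iota/\max\{2\iota+p,\iota+1\}$. The first power is the one suggested by the classical theory of perturbed operator equations (see Section~\ref{sec:related}). The second is strictly larger for every $p<1$.

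\item \textbf{Lower bounds in the target shift model.} No estimator can beat the power $\iota/(2\iota+p)$, even in $L^2$. For $p=1$ this holds for every nondegenerate pair of kernels. In the setting of \citet{LG} the optimal dependence on $n$, $m$ and $\delta$ is therefore determined, and their question about $L^2$ rates is answered.

\item \textbf{Adaptation.} A balancing rule reaches these rates without knowing the regularity, the capacity, or a bound on the norm of the ratio. The only loss is an iterated logarithm when $p<1$.

\item \textbf{Optimal rates for weighted regression.} We improve both regimes of Theorem~2 of \citet{LG}, remove the need for a second labeled sample, and prove a matching lower bound when $\iota+p\ge1$.
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:main} describes the model and the estimators and states four theorems. Section~\ref{sec:related} compares them with earlier work and lists what remains open. All proofs are in Section~\ref{sec:proofs}.

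\section{Problem Setting and Main Results}\label{sec:main}

Let $\X\subset\mathbb R^d$ and $\Y\subset[-M,M]$ be compact. The training law $P$ and the test law $Q$ on $\X\times\Y$ are related by
\[
\mathrm dQ(x,y)=\es(y)\dd P(x,y),\qquad \es\ge0,\qquad \EE_P\,\es(y)=1 .
\]
This is target shift with density ratio $\es$. We call the pair $(P,\es)$ a \emph{problem}, and write $P_\X,P_\Y,Q_\X$ for the marginals. We observe two independent i.i.d.\ samples, $(x_i,y_i)_{i\le n}$ from $P$ and $(x_j')_{j\le m}$ from $Q_\X$, and we put $N=\min\{n,m\}$. The aim is to estimate $\es$ and the test regression function $\fs(x)=\EE_Q[y\mid x]$.

\subsection{Estimation Methods}

Let $K_\X$ and $K_\Y$ be continuous, nonnegative, positive semidefinite kernels with RKHSs $\HX$ and $\HY$. Write $\phi_x=K_\X(\cdot,x)$ and $\psi_y=K_\Y(\cdot,y)$. We rescale the kernels so that $\norm{\phi_x},\norm{\psi_y}\le1$, which affects only constants. A norm without a subscript is an RKHS norm or an operator norm, $\norm{\cdot}_{\HS}$ is the Hilbert--Schmidt norm, and $(f\otimes h)h'=\inner{h,h'}f$. Every $h\in\HY$ satisfies
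\begin{equation}\label{eq:norms}
\norm h_{L^2(P_\Y)}\le\norm h_\infty\le\norm h .
\end{equation}
We assume throughout that $\es\in\HY$, and set $B=\norm{\es}$. Thus $1\le\norm{\es}_\infty\le B$.

Define
\[
U=\EE_P[\phi_x\otimes\psi_y],\qquad u=\EE_Q[\phi_x],\qquad
\wh U=\frac1n\sum_{i=1}^n\phi_{x_i}\otimes\psi_{y_i},\qquad \wh u=\frac1m\sum_{j=1}^m\phi_{x_j'},
\]
and let $T=U^*U$ and $\wh T=\wh U^*\wh U$. These operators are compact and have norm at most one. The reproducing property gives $U\es=\EE_P[\es(y)\phi_x]=u$. We solve the empirical version of this equation with a filter \citep{BPR}.

\begin{definition}[Filters]\label{def:filter}
Functions $g_\mu\colon[0,\infty)\to[0,\infty)$, $\mu\in(0,1]$, form a filter of qualification $\tau\ge1$ if there are constants $E,F$ such that, for all $t\ge0$,
\[
t^c g_\mu(t)\le E\mu^{c-1}\quad(0\le c\le1),\qquad t^c\,|1-tg_\mu(t)|\le F\mu^c\quad(0\le c\le\tau).
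\]
We write $\Gamma=2^\tau\tau F+2E$.
\end{definition}

Ridge regularization has $\tau=1$, while gradient flow and spectral cutoff allow any $\tau$. A filter given only on $[0,1]$ can be extended by $g_\mu(t)=1/t$, with $E$ replaced by $\max\{E,1\}$. The density ratio estimator of \citet{LG} is
\begin{equation}\label{eq:est}
\wh\eta_\mu=g_\mu(\wh T)\,\wh U^*\wh u .
\end{equation}
With $\widetilde\eta=\max\{\wh\eta_\mu,0\}$, the regression estimator is
\begin{equation}\label{eq:reg}
\wh f_\lambda=g_\lambda(\wh W)\,\wh w,\qquad
\wh W=\frac1n\sum_{i=1}^n\widetilde\eta(y_i)\,\phi_{x_i}\otimes\phi_{x_i},\qquad
\wh w=\frac1n\sum_{i=1}^n\widetilde\eta(y_i)\,y_i\,\phi_{x_i}.
\end{equation}
\citet{LG} compute \eqref{eq:reg} on a fresh labeled sample. We use the same labeled sample in both steps.

\subsection{Main Results}

Whatever the filter, our bounds are expressed through the two ridge operators
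\[
G_\mu=(T+\mu)^{-1}U^*,\qquad Z_\mu=\mu(T+\mu)^{-1}.
\]
Their empirical versions $\wh G_\mu,\wh Z_\mu$ are obtained by replacing $U$ with $\wh U$. By spectral calculus,
\begin{equation}\label{eq:basic}
\norm{G_\mu},\norm{\wh G_\mu}\le\frac1{2\sqrt\mu},\qquad \norm{Z_\mu},\norm{\wh Z_\mu}\le1 .
\end{equation}
We measure bias and variance by
\[
\mathcal A(\mu)=\norm{Z_\mu^\tau\es},\qquad \sigma^2(\mu)=\EE_P\norm{G_\mu\phi_x}^2 .
\]

\begin{assumption}[Source condition for $\es$]\label{as:source}
For some $\iota>0$ we have $\es=T^\iota\varpi$, where $\varpi\in\HY$ and $\norm\varpi\le R$.
\end{assumption}

\begin{assumption}[Capacity]\label{as:cap}
For some $p\in(0,1]$ and $D\ge1$ we have $\sigma(\mu)\le D\mu^{-p/2}$ for all $\mu\in(0,1]$.
\end{assumption}

Assumption~\ref{as:source} is that of \citet{LG}. By \eqref{eq:basic}, Assumption~\ref{as:cap} \emph{always holds with $p=D=1$}, so the case $p=1$ is exactly their setting.

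\begin{remark}
Values $p<1$ occur in simple models. Let $y$ be uniform on $[0,1]$ and let $x$ be $y$ plus independent noise, modulo one. Take periodic translation-invariant kernels. Suppose that the $j$th Fourier coefficients of $K_\X$, $K_\Y$ and the noise have moduli of order $(1+|j|)^{-\beta_1}$, $(1+|j|)^{-\beta_2}$ and $(1+|j|)^{-\beta_3}$, with $\beta_1,\beta_2>1$. Then $U$ is diagonal in the Fourier bases, with squared singular values $s_j^2\asymp(1+|j|)^{-(\beta_1+\beta_2+2\beta_3)}$. Splitting the following sum at $s_j^2=\mu$ gives
\[
\sigma^2(\mu)\asymp\sum_{j}\frac{(1+|j|)^{-\beta_1}s_j^2}{(s_j^2+\mu)^2}\asymp\mu^{-p},\qquad p=1-\frac{\beta_1-1}{\beta_1+\beta_2+2\beta_3}<1 .
\]
\end{remark}

For a confidence parameter $\delta\in(0,1)$ we use the notation
\[
\eps=\sqrt{\frac{\log(10/\delta)}N},\qquad \nu=\max\{2\iota+p,\ \iota+1\}.
\]
Note that $\nu=2\iota+p$ exactly when $\iota+p\ge1$. This covers all $\iota$ when $p=1$, and all $p$ when $\iota\ge1$.

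\begin{theorem}\label{thm:upper}
For each $\mu\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\norm{\wh\eta_\mu-\es}\le\Gamma\mathcal A(\mu)+\Gamma B\Big(3\sigma(\mu)\eps+\frac{42\eps^2}\mu\Big).
\end{equation}
In particular, let Assumptions~\ref{as:source} and~\ref{as:cap} hold with $\iota\le\tau$, let $N\ge\log(10/\delta)$, and take $\mu=\eps^{2/\nu}$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\norm{\wh\eta_\mu-\es}\le46\,\Gamma RD\Big(\frac{\log(10/\delta)}N\Big)^{\iota/\nu}.
\end{equation}
Under Assumption~\ref{as:source} alone, \eqref{eq:rate} holds with $D=1$ and $\nu=2\iota+1$.
\end{theorem}

For ridge regularization with $\iota=1$, the rate $n^{-1/4}$ in \eqref{eq:old} becomes $n^{-1/3}$. In the model of the remark with $(\beta_1,\beta_2,\beta_3)=(4,2,1)$ it becomes $n^{-8/21}$.

We turn to lower bounds. For $p=1$ the kernels are essentially arbitrary. For $p<1$ we need input eigenvalues at every scale, and we obtain them from the following condition on $K_\X$ and a reference measure $\pi_\X$:
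\begin{equation}\label{eq:periodic}
\begin{gathered}
\X=[0,1]^d,\quad \pi_\X\text{ is uniform},\quad K_\X(x,x')=k(x-x')\text{ for a $\mathbb Z^d$-periodic function }k,\\
\gamma_j:=\int_\X k(x)\cos(2\pi jx^{(1)})\dd x\asymp j^{-\beta}\quad(j\ge1)\quad\text{for some }\beta>1 .
\end{gathered}
\end{equation}
Here $x^{(1)}$ is the first coordinate of $x$.

\begin{theorem}\label{thm:lower}
Let $\iota>0$ and $p\in(0,1]$, and let $\pi_\X,\pi_\Y$ be probability measures with supports $\X,\Y$. Suppose that $\HX$ and $\HY$ have dimension at least three and that $K_\Y(y,y)>0$ for all $y$. If $p<1$, suppose also \eqref{eq:periodic}. Then there are $R_0,D_0,c>0$, independent of $n,m,\delta$, with the following property.

Let $R\ge R_0$, $D\ge D_0$, $\delta\le1/16$ and $N\ge\log(1/\delta)$. For every estimator $\wh\eta$ there is a problem satisfying Assumptions~\ref{as:source} and~\ref{as:cap} under which, with probability at least $\delta$,
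\[
\norm{\wh\eta-\es}_{L^2(P_\Y)}\ge c\Big(\frac{\log(1/\delta)}N\Big)^{\frac\iota{2\iota+p}} .
\]
In this problem $P_\Y=\pi_\Y$, and $P$ has a density between $1/2$ and $3/2$ with respect to $\pi_\X\otimes\pi_\Y$.
\end{theorem}

By \eqref{eq:norms}, Theorems~\ref{thm:upper} and~\ref{thm:lower} match in the $L^2$, supremum and RKHS norms whenever $\iota+p\ge1$. Some lower bound on $R$ is necessary, because Assumption~\ref{as:source} forces $1\le B\le R$.

The choice of $\mu$ in Theorem~\ref{thm:upper} depends on $\iota$ and $p$, and no test labels are available for validation. We therefore use a form of the balancing principle of \citet{Lep}. Put $J=\lceil\log_2N\rceil$, $\Lambda=\{2^{-j}:0\le j\le J\}$, and
\[
\bar\eps=\sqrt{\frac{\log(10(J+1)/\delta)}N},\qquad
\wh\sigma^2(\mu)=\frac1n\sum_{i=1}^n\norm{\wh G_\mu\phi_{x_i}}^2 .
\]
Define an observable threshold and its population counterpart by
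\[
\wh S(\mu)=\Gamma\min\Big\{\frac{4\eps}{\sqrt\mu},\ 3\wh\sigma(\mu)\bar\eps+\frac{63\bar\eps^2}\mu\Big\},\qquad
S(\mu)=\Gamma\min\Big\{\frac{4\eps}{\sqrt\mu},\ 3\sigma(\mu)\bar\eps+\frac{84\bar\eps^2}\mu\Big\}.
\]
The selected parameter depends only on the data, the kernels, the filter and $\delta$:
\begin{equation}\label{eq:rule}
\wh\mu=\max\big\{\mu\in\Lambda:\ \norm{\wh\eta_\mu-\wh\eta_{\mu'}}\le8\,\wh S(\mu')\norm{\wh\eta_\mu}\ \text{ for all }\mu'\in\Lambda,\ \mu'\le\mu\big\}.
\end{equation}

\begin{theorem}\label{thm:adapt}
Let $\mathcal O=\min_{\mu\in\Lambda}\{\Gamma\mathcal A(\mu)+BS(\mu)\}$. If $\mathcal O\le B/32$, then $\norm{\wh\eta_{\wh\mu}-\es}\le40\,\mathcal O$ with probability at least $1-\delta$.

In particular, under Assumptions~\ref{as:source} and~\ref{as:cap} with $\iota\le\tau$, there are $c,C>0$ depending only on $\Gamma,R,D$ such that
\[
\norm{\wh\eta_{\wh\mu}-\es}\le C\min\big\{\eps^{2\iota/(2\iota+1)},\ \bar\eps^{\,2\iota/\nu}\big\}
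\]
with probability at least $1-\delta$, provided that the minimum is at most $c$.
\end{theorem}

The first assertion needs no source condition. For example, if $\es\perp\ker U$, then $\mathcal A(\mu)\to0$ as $\mu\to0$ by dominated convergence, and so $\mathcal O\to0$ as $N\to\infty$.

For regression, let $V=\EE_Q[\phi_x\otimes\phi_x]$. We use the second source condition of \citet{LG}.

\begin{assumption}[Source condition for $\fs$]\label{as:reg}
For some $r>0$ we have $\fs=V^rh_\star$, where $h_\star\in\HX$ and $\norm{h_\star}\le R$.
\end{assumption}

\begin{theorem}\label{thm:reg}
\textup{(i)} Let Assumptions~\ref{as:source}--\ref{as:reg} hold with $\iota\le\tau$ and $r\le\tau-1/2$, and let $N\ge\log(10/\delta)$. Put $\rho=\eps^{2\iota/\nu}$, and take $\mu=\eps^{2/\nu}$ and $\lambda=\rho^{1/(r+1)}$. With probability at least $1-2\delta$,
\[
\norm{\wh f_\lambda-\fs}_{L^2(Q_\X)}\le C\rho^{\frac{r+1/2}{r+1}},\qquad \norm{\wh f_\lambda-\fs}\le C\rho^{\frac r{r+1}},
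\]
where $C$ depends only on $E,F,\tau,r,R,D,M$.

\textup{(ii)} There are spaces $\X,\Y\subset\mathbb R$ and kernels on them such that, for all $\iota,r>0$ and $p\in(0,1]$, the following holds with some $R_0,D_0,c>0$. Let $R\ge R_0$, $D\ge D_0$, $\delta\le1/16$ and $N\ge\log(1/\delta)$, and put $\rho_0=(\log(1/\delta)/N)^{\iota/(2\iota+p)}$. For every estimator $\wh f$, each of the inequalities
\[
\norm{\wh f-\fs}_{L^2(Q_\X)}\ge c\rho_0^{\frac{r+1/2}{r+1}},\qquad \norm{\wh f-\fs}\ge c\rho_0^{\frac r{r+1}}
\]
has probability at least $\delta$ under some problem that has a Lebesgue density and satisfies Assumptions~\ref{as:source}--\ref{as:reg}.
\end{theorem}

With $n_\eta$ points from each population for the ratio and $n_f$ further labeled pairs, Theorem~2 of \citet{LG} has the form of part~(i) with $\rho$ replaced by $\max\{n_\eta^{-\iota/(2\iota+2)},n_f^{-1/2}\}$. Under the same assumptions, part~(i) replaces this quantity by $n_\eta^{-\iota/(2\iota+1)}$. Part~(ii) shows that, in the worst case, no number of further labeled pairs improves on that.

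\section{Related Work and Discussions}\label{sec:related}

\subsection{Density Ratio Estimation and Target Shift}

When both distributions are sampled directly, density ratio estimation is a well-developed subject \citep{SSK}. Spectral algorithms and balancing rules for that problem are studied by \citet{NZP} and \citet{ZKP}. Under target shift the numerator is not sampled. For discrete outputs, the standard remedies are likelihood maximization \citep{Sae} and inversion of a confusion matrix \citep{Lip}.

For continuous outputs, \citet{Zha} match kernel mean embeddings, \citet{NPS} match distributions in $L^2$, and \citet{Kim} prove consistency for a regularized integral equation. \citet{Azi} obtains finite-sample RKHS bounds when the forward operator has a bounded inverse. \citet{LWH} obtain uniform rates for a sieve estimator when the singular values of the sieve matrices are bounded away from zero. These two conditions exclude the ill-posedness considered here. \citet{Gog} treats regression with known weights. The closest work is \citet{LG}, from which we take the estimators and both source conditions.

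\subsection{Inverse Problems with an Estimated Operator}

If the operator and the right-hand side of a linear equation are known up to an error $\eps$, classical regularization theory gives accuracy of order $\eps^{2\iota/(2\iota+1)}$ \citep{VV,PV}. In functional instrumental regression, \citet[Theorem~3.1]{Bab} proves the corresponding rate $n^{-\iota/(2\iota+1)}$ for ridge regularization with $\iota\le1$. The exponent in the case $p=1$ of Theorem~\ref{thm:upper} is thus the classical one, and we do not claim it as a new fact about operator equations.

\citet{FVB} relate the rate of the ridge estimator in functional instrumental regression to a notion of instrument strength, and Assumption~\ref{as:cap} is a condition in the same spirit. Comparing different operators to capture the cost of estimating the operator is a known device for lower bounds; see \citet{JS} for a Gaussian sequence model. Balancing rules with an estimated variance term appear in \citet{BMM}.

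To our knowledge, the new results here are the capacity-dependent bound \eqref{eq:general} for arbitrary filters, its adaptive version, and the matching lower bounds for the ratio and for regression. The lower bounds need their own constructions. The unknown must be a nonnegative function of mean one, and a single joint law has to generate the operator, the noise and the source condition.

\subsection{Discussion of the Results}

The proof of \eqref{eq:old} bounds $g_\mu(\wh T)$ and the noise in the normal equation separately, at a cost of $\mu^{-1}n^{-1/2}$. Keeping $g_\mu(\wh T)$ and $\wh U^*$ together lowers the cost to $\mu^{-1/2}n^{-1/2}$. Applying $G_\mu$ to the noise before using concentration lowers it to $\sigma(\mu)n^{-1/2}$, plus a term of second order. The usual effective dimension $\operatorname{Tr}(T(T+\mu)^{-1})$ cannot take the place of $\sigma^2(\mu)$, since it is at most two in the problems that prove Theorem~\ref{thm:lower}.

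The results have the following limitations.
\begin{itemize}
\item If $\iota+p<1$, our upper exponent $\iota/(\iota+1)$ exceeds $\iota/(2\iota+1)$ but is smaller than the exponent $\iota/(2\iota+p)$ in the lower bound. We do not determine the minimax rate in that range.
\item The lower bounds are worst-case statements in which $P$ varies with $N$. Theorem~\ref{thm:reg}(ii) uses one particular pair of kernels, and density ratios that come close to zero. Smaller classes may admit faster rates.
\item We do not show that the iterated logarithm in Theorem~\ref{thm:adapt} is necessary, and we do not treat a data-driven choice of $\lambda$.
\end{itemize}

\section{Proofs of Main Results}\label{sec:proofs}

The three standard lemmas used below are collected in Section~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\mu\in(0,1]$ and omit it from the operators $G,\wh G,Z,\wh Z$. Let
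\[
\Delta=\wh U-U,\qquad \xi=\wh u-\wh U\es=(\wh u-u)-\Delta\es .
\]
Substituting $\wh u=\wh U\es+\xi$ in \eqref{eq:est} gives
\[
\wh\eta_\mu-\es=-\big(I-\wh Tg_\mu(\wh T)\big)\es+g_\mu(\wh T)(\wh T+\mu)\,\wh G\xi .
\]
Definition~\ref{def:filter} implies $(t+\mu)g_\mu(t)\le2E$ and
\[
|1-tg_\mu(t)|\le F\min\{1,(\mu/t)^\tau\}\le2^\tau F\Big(\frac\mu{t+\mu}\Big)^\tau .
\]
The error is therefore at most $2^\tau F\norm{\wh Z^\tau\es}+2E\norm{\wh G\xi}$. The function $t\mapsto t^\tau$ is $\tau$-Lipschitz on $[0,1]$, so Lemma~\ref{lem:lip} gives $\norm{\wh Z^\tau\es}\le\mathcal A(\mu)+\tau B\norm{\wh Z-Z}_{\HS}$. We obtain the error decomposition
\begin{equation}\label{eq:decomp}
\norm{\wh\eta_\mu-\es}\le\Gamma\mathcal A(\mu)+\Gamma B\max\{A_1,A_2\},\qquad A_1=\norm{\wh Z-Z}_{\HS},\quad A_2=\frac{\norm{\wh G\xi}}B .
\end{equation}
We begin with two deterministic estimates.

\begin{proposition}\label{pr:pert}
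We have $\norm{\wh G-G}\le5\norm\Delta/(4\mu)$ and $A_1\le\norm{\wh G\Delta}_{\HS}+\norm{G\Delta}_{\HS}$.
\end{proposition}

\begin{proof}
Since $G=U^*(UU^*+\mu)^{-1}$,
\begin{align*}
\wh G-G&=(\wh T+\mu)^{-1}\big[\wh U^*(UU^*+\mu)-(\wh U^*\wh U+\mu)U^*\big](UU^*+\mu)^{-1}\\
&=(\wh T+\mu)^{-1}\big[\mu\Delta^*-\wh U^*\Delta U^*\big](UU^*+\mu)^{-1}
=\wh Z\Delta^*(UU^*+\mu)^{-1}-\wh G\Delta G .
\end{align*}
Since $\wh T-T=\wh U^*\Delta+\Delta^*U$,
\[
Z-\wh Z=\mu(\wh T+\mu)^{-1}(\wh T-T)(T+\mu)^{-1}=\wh G\Delta Z+\wh Z(G\Delta)^* .
\]
Both claims now follow from \eqref{eq:basic}.
\end{proof}

Next we control the empirical averages. Write $\sigma=\sigma(\mu)$ and $\sigma_n^2=n^{-1}\sum_i\norm{G\phi_{x_i}}^2$. For $z>0$, let $\Omega(z)$ be the event that
\[
\norm\Delta_{\HS}\le4z,\qquad\norm{\wh u-u}\le4z,
\]
and let $\Omega_\mu(z)$ be the event that
\[
\norm{G\Delta}_{\HS}\le\sqrt2\,\sigma z+\frac{z^2}{\sqrt\mu},\qquad
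\norm{G(\wh u-u)}\le\sqrt{2B}\,\sigma z+\frac{z^2}{\sqrt\mu},\qquad
|\sigma_n-\sigma|\le\frac{2z}{\sqrt\mu}.
\]

\begin{proposition}\label{pr:conc}
The events $\Omega(z)$ and $\Omega_\mu(z)$ fail with probability at most $4\exp(-Nz^2)$ and $6\exp(-Nz^2)$, respectively.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:bern} five times. For $\Omega(z)$, the summands $\phi_x\otimes\psi_y$ and $\phi_{x'}$ have norm at most one.

For $\Omega_\mu(z)$, the summands $(G\phi_x)\otimes\psi_y$ and $G\phi_{x'}$ have norm at most $1/(2\sqrt\mu)$. Their second moments are at most $\sigma^2$ and $\EE_P[\es(y)\norm{G\phi_x}^2]\le B\sigma^2$. This gives the first two inequalities.

The scalar $\norm{G\phi_x}^2$ is at most $1/(4\mu)$ and has second moment at most $\sigma^2/(4\mu)$. Hence $|\sigma_n^2-\sigma^2|\le\zeta^2+\sigma\zeta$, where $\zeta=z/\sqrt{2\mu}$. If $|\sigma_n-\sigma|>2\zeta$, then $\sigma_n+\sigma\ge\max\{\sigma,2\zeta\}\ge\sigma/2+\zeta$, and so $|\sigma_n^2-\sigma^2|>\sigma\zeta+2\zeta^2$. This contradiction proves the third inequality.
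\end{proof}

\begin{proposition}\label{pr:terms}
On $\Omega(z)$, simultaneously for all $\mu\in(0,1]$,
\begin{equation}\label{eq:free}
\max\{A_1,A_2\}\le4z/\sqrt\mu .
\end{equation}
On $\Omega(z)\cap\Omega_\mu(z)$,
\begin{equation}\label{eq:dep}
\max\{A_1,A_2\}\le3\sigma(\mu)z+42z^2/\mu,\qquad |\wh\sigma(\mu)-\sigma(\mu)|\le7z/\mu .
\end{equation}
\end{proposition}

\begin{proof}
On $\Omega(z)$ we have $\norm\xi\le8Bz$, because $B\ge1$. Together with \eqref{eq:basic} and Proposition~\ref{pr:pert}, this gives \eqref{eq:free}. We also have $\norm{\wh G-G}\le5z/\mu$. On $\Omega(z)\cap\Omega_\mu(z)$, using $\mu\le1\le B$, it follows that
\begin{align*}
A_1&\le2\norm{G\Delta}_{\HS}+\norm{\wh G-G}\norm\Delta_{\HS}\le3\sigma z+22z^2/\mu,\\
BA_2&\le\norm{G(\wh u-u)}+B\norm{G\Delta}+\norm{\wh G-G}\norm\xi\le B\big(3\sigma z+42z^2/\mu\big).
\end{align*}
Finally, the triangle inequality for the empirical $L^2$ norm gives $|\wh\sigma(\mu)-\sigma_n|\le\norm{\wh G-G}\le5z/\mu$, and $|\sigma_n-\sigma|\le2z/\mu$.
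\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The event $\Omega(\eps)\cap\Omega_\mu(\eps)$ has probability at least $1-\delta$. On it, \eqref{eq:decomp} and \eqref{eq:dep} give \eqref{eq:general}. Under Assumption~\ref{as:source} with $\iota\le\tau$ we have $B\le R$ and
\begin{equation}\label{eq:bias}
\mathcal A(\mu)\le R\sup_{t\ge0}t^\iota\Big(\frac\mu{t+\mu}\Big)^\iota\le R\mu^\iota .
\end{equation}
If $\eps^2=\mu^\nu\le1$, then $\sigma(\mu)\eps\le D\mu^{(\nu-p)/2}\le D\mu^\iota$ and $\eps^2/\mu=\mu^{\nu-1}\le\mu^\iota$. The error is thus at most $\Gamma R(43+3D)\mu^\iota$, which implies \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct an operator with one small singular value $s$, and move the density ratio by $\theta=s^{2\iota}$ along the corresponding singular vector. The move is hard to detect from the test inputs. Its effect on the test inputs can also be cancelled exactly by a small change of $P$, which is hard to detect from the training sample. The next proposition shows that such a change of $P$ preserves the assumptions.

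\begin{proposition}\label{pr:member}
Let $\mathcal F=\mathcal F'\oplus\mathbb Re$ be an orthogonal decomposition of a finite-dimensional subspace of $\HY$, with $\norm e=1$, and let $v\in\HX$ be a unit vector. Let $U_0\colon\HY\to\HX$ have norm at most one, vanish on $\mathcal F^\perp$, and satisfy
\[
U_0e=sv,\qquad U_0\mathcal F'\perp v,\qquad\norm{U_0h}\ge\kappa\norm h\quad(h\in\mathcal F'),
\]
where $\kappa\le1$, $0<s\le\kappa/4$ and $\theta:=s^{2\iota}\le1/2$. Suppose that a problem $(P,\es)$ has operator $U=U_0+v\otimes h_0$ with $h_0\in\mathcal F$, and that
\[
\norm{h_0}\le s\theta,\qquad\es\in\mathcal F,\qquad\norm{\es}\le L,\qquad|\inner{\es,e}|\le2\theta,\qquad\norm v_{L^2(P_\X)}\le Ls^{1-p}.
\]
Then Assumptions~\ref{as:source} and~\ref{as:cap} hold with $R=(2/\kappa)^{2\iota}L+4^\iota(2+L/\kappa)$ and $D=2/\kappa+2L$.
\end{proposition}

\begin{proof}
Both operators vanish on $\mathcal F^\perp$, so we restrict them to $\mathcal F$. The operator $T_0=U_0^*U_0$ satisfies $T_0e=s^2e$, and $T_0\succeq\kappa^2$ on $\mathcal F'$. Since $\norm{U-U_0}\le s/2$, Weyl's inequality shows that the smallest singular value $s_1$ of $U$ lies in $[s/2,3s/2]$ and that the others are at least $\kappa/2$.

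Let $e_1$ be a unit vector with $Te_1=s_1^2e_1$, and let $\Pi$ be the orthogonal projection onto $\mathcal F'$. Then
\[
(T_0-s_1^2)\Pi e_1=\Pi(T_0-T)e_1 .
\]
Here $\norm{T_0-T}\le2s\theta$ and $\kappa^2-s_1^2\ge\kappa^2/2$, so $\norm{\Pi e_1}\le4s\theta/\kappa^2\le\theta/\kappa$. Consequently $|\inner{\es,e_1}|\le(2+L/\kappa)\theta$, and
\[
\norm{T^{-\iota}\es}\le(2/\kappa)^{2\iota}L+(2/s)^{2\iota}(2+L/\kappa)\theta=R .
\]

For the capacity, note that $\norm{G_\mu}\le\min\{2/s,\mu^{-1/2}\}\le(2/s)^{1-p}\mu^{-p/2}$. Decompose $\phi_x$ orthogonally as $U_0h+v(x)v+\phi^\perp$, with $h\in\mathcal F'$ and $\phi^\perp$ orthogonal to the range of $U_0$. Then $\norm h\le1/\kappa$ and $U^*\phi^\perp=0$. Moreover,
\[
\norm{G_\mu U_0h}\le\norm{G_\mu Uh}+\norm{G_\mu}\,s\theta\norm h\le(1+2\theta)\norm h\le2/\kappa .
\]
Hence $\norm{G_\mu\phi_x}\le2/\kappa+(2/s)^{1-p}\mu^{-p/2}|v(x)|$. Taking the $L^2(P_\X)$ norm gives $\sigma(\mu)\le D\mu^{-p/2}$.
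\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\begin{equation}\label{eq:s}
s=c_0\Big(\frac{\log(1/\delta)}N\Big)^{\frac1{4\iota+2p}}\le c_0,\qquad\theta=s^{2\iota},
\end{equation}
where $c_0\in(0,1)$ is a sufficiently small constant. Below, $C$ denotes constants independent of $c_0,n,m,\delta$.

\emph{Step 1: two directions.} Let $\bar\phi=\int\phi_x\dd\pi_\X$ and $\bar\psi=\int\psi_y\dd\pi_\Y$. The kernels are continuous and nonnegative, and the measures have full support. Hence $\bar\phi\ne0$ and, as $K_\Y(y,y)>0$, also $\min_y\bar\psi(y)>0$.

Since $\dim\HY\ge3$, there is a nonzero $b\in\HY$ with $\norm b_\infty\le1$ that is orthogonal to $1$ and $\bar\psi$ in $L^2(\pi_\Y)$. Put $h_b=\int b(y)\psi_y\dd\pi_\Y$. Then $\inner{h_b,b}=\int b^2\dd\pi_\Y>0$ and $\inner{h_b,\bar\psi}=0$. Thus $0<\norm{h_b}\le1$, and $e=h_b/\norm{h_b}$ is a unit vector orthogonal to $\bar\psi$.

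We also need a function $a$ with $\norm a_\infty\le1$ and $\int a\dd\pi_\X=0$ such that $h_a=\int a(x)\phi_x\dd\pi_\X$ and $v=h_a/\norm{h_a}$ satisfy
\begin{equation}\label{eq:a}
v\perp\bar\phi,\qquad\norm{h_a}\ge s^{1-p}/C,\qquad\norm v_{L^2(\pi_\X)}\le Cs^{1-p}.
\end{equation}
For $p=1$, choose a fixed $a$ in the same way as $b$. Under \eqref{eq:periodic}, for any $p$, take $a(x)=\cos(2\pi jx^{(1)})$ with $j=\lceil s^{-2(1-p)/\beta}\rceil$. Then $\bar\phi$ is constant, $h_a=\gamma_ja$, $\norm{h_a}^2=\gamma_j/2$ and $\norm v^2_{L^2(\pi_\X)}=\gamma_j\asymp s^{2-2p}$. This proves \eqref{eq:a}.

\emph{Step 2: the problems.} Let $t=s/(\norm{h_a}\norm{h_b})\le Cs^p$. For $i,l\in\{0,1\}$ define
\[
\frac{\mathrm dP_l}{\mathrm d(\pi_\X\otimes\pi_\Y)}(x,y)=1+t\,a(x)\big(b(y)-l\theta\norm{h_b}\big),\qquad
\eta_i=\frac{\bar\psi}{\norm{\bar\psi}^2}+i\theta e .
\]
For small $c_0$, the densities lie in $[1/2,3/2]$ and $\eta_i>0$. Each $P_l$ has output marginal $\pi_\Y$, and $\int\eta_i\dd\pi_\Y=\inner{\eta_i,\bar\psi}=1$. So each $(P_l,\eta_i)$ is a problem. Its operator is
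\[
\bar\phi\otimes\bar\psi+s\,v\otimes e-ls\theta\,v\otimes\bar\psi .
\]
For small $c_0$, Proposition~\ref{pr:member} applies with $\mathcal F'=\mathbb R\bar\psi$, $\kappa=\norm{\bar\phi}\norm{\bar\psi}$, $h_0=-ls\theta\bar\psi$ and a constant $L$. It provides $R_0$ and $D_0$.

\emph{Step 3: testing.} Under $(P_l,\eta_i)$, the density of the test inputs with respect to $\pi_\X$ is
\[
1+t\,a(x)\big(\inner{\eta_i,h_b}-l\theta\norm{h_b}\big)=1+(i-l)\,t\theta\norm{h_b}\,a(x).
\]
Take $(P_0,\eta_0)$ as the null problem, and bound each Kullback--Leibler divergence by the $\chi^2$ divergence. If $m\le n$, take the alternative $(P_0,\eta_1)$. The training laws agree, and the divergence of the data from the null is at most $mt^2\theta^2$. If $n<m$, take the alternative $(P_1,\eta_1)$. Now the laws of the test inputs agree, and the divergence is at most $2nt^2\theta^2$. In both cases it is at most
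\[
CNs^{4\iota+2p}=Cc_0^{4\iota+2p}\log(1/\delta)\le\tfrac12\log(1/\delta)
\]
for small $c_0$. Finally, $\norm{\eta_1-\eta_0}_{L^2(\pi_\Y)}=\theta\norm e_{L^2(\pi_\Y)}$, and $e$ is a fixed nonzero continuous function. Lemma~\ref{lem:lecam} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
By Proposition~\ref{pr:conc}, the event $\Omega(\eps)\cap\bigcap_{\mu\in\Lambda}\Omega_\mu(\bar\eps)$ fails with probability at most $0.4\delta+0.6\delta$. We work on this event, and note that $\Omega(\eps)\subset\Omega(\bar\eps)$. By \eqref{eq:decomp} and Proposition~\ref{pr:terms}, every $\mu\in\Lambda$ satisfies
\begin{equation}\label{eq:grid}
\norm{\wh\eta_\mu-\es}\le\Gamma\mathcal A(\mu)+B\wh S(\mu),\qquad\wh S(\mu)\le S(\mu).
\end{equation}
As functions of $\mu$, $1/(t+\mu)$ is nonincreasing and $\mu/(t+\mu)$ is nondecreasing. Hence $\mathcal A$ is nondecreasing, $\wh S$ is nonincreasing, and $\wh S(\mu)\le2\wh S(2\mu)$.

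Let $\mu_0$ be the largest point of $\Lambda$ with $\Gamma\mathcal A(\mu_0)\le B\wh S(\mu_0)$. It exists because $\mathcal A\le B$, while $2^{-J}\le1/N$ gives $\wh S(2^{-J})\ge\Gamma$. Let $\mu\in\Lambda$. If $\mu\le\mu_0$, then $\wh S(\mu_0)\le S(\mu)$. If $\mu>\mu_0$, then
\[
B\wh S(\mu_0)\le2B\wh S(2\mu_0)<2\Gamma\mathcal A(2\mu_0)\le2\Gamma\mathcal A(\mu).
\]
Therefore $B\wh S(\mu_0)\le2\mathcal O$, and in particular $\wh S(\mu_0)\le1/16$.

For grid points $\mu'\le\mu_0$, monotonicity and \eqref{eq:grid} give $\norm{\wh\eta_{\mu'}-\es}\le2B\wh S(\mu')$. It follows that $\norm{\wh\eta_{\mu_0}}\ge B/2$ and
\[
\norm{\wh\eta_{\mu_0}-\wh\eta_{\mu'}}\le4B\wh S(\mu')\le8\wh S(\mu')\norm{\wh\eta_{\mu_0}} .
\]
Thus $\wh\mu\ge\mu_0$. Applying \eqref{eq:rule} with $\mu'=\mu_0$ yields
\[
\norm{\wh\eta_{\wh\mu}-\es}\le8\wh S(\mu_0)\big(B+\norm{\wh\eta_{\wh\mu}-\es}\big)+2B\wh S(\mu_0).
\]
Since $8\wh S(\mu_0)\le1/2$, the error is at most $20B\wh S(\mu_0)\le40\,\mathcal O$.

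For the second assertion, let $\mu_1=\min\{\eps^{2/(2\iota+1)},\bar\eps^{\,2/\nu}\}$, so that the minimum in the theorem is $\mu_1^\iota$. We have $\mu_1\ge1/N$. If also $\mu_1\le1$, then $\Lambda$ contains a point of $(\mu_1/2,\mu_1]$. At that point we use \eqref{eq:bias} and the entry of $S$ that corresponds to $\mu_1$, and obtain
\[
\mathcal O\le\Gamma R\big(1+\max\{4\sqrt2,\ 3\sqrt2D+168\}\big)\mu_1^\iota\le174\,\Gamma RD\,\mu_1^\iota .
\]
As $B\ge1$, the condition $\mathcal O\le B/32$ holds once $\mu_1^\iota$ is below a constant depending only on $\Gamma,R,D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

The upper bound follows the perturbation argument of \citet{LG}, with one change. We apply concentration only to averages formed with the true weights, so the two stages need not be independent.

\begin{proof}[Proof of part \textup{(i)}]
Since $2\iota<\nu$, we have $\eps\le\rho=\lambda^{r+1}\le\lambda\le1$. By Theorem~\ref{thm:upper}, \eqref{eq:norms} and $\es\ge0$, we have $\norm{\widetilde\eta-\es}_\infty\le C\rho$ with probability at least $1-\delta$. On that event, replacing $\widetilde\eta$ by $\es$ in \eqref{eq:reg} changes $\wh W$ by at most $C\rho$ in Hilbert--Schmidt norm, and changes $\wh w$ by at most $CM\rho$.

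The averages with weights $\es$ have means $V$ and $\EE_Q[y\phi_x]=V\fs$. By Lemma~\ref{lem:bern}, they are within $4R\eps$ and $4RM\eps$ of these means, except with probability $0.4\delta$. So, with probability at least $1-2\delta$,
\begin{equation}\label{eq:W}
\norm{\wh W-V}_{\HS}\le C\rho,\qquad\norm{\wh w-\wh W\fs}\le C\rho .
\end{equation}

We claim that $\norm{\wh W^r-V^r}\le C\lambda^r$. For $r>1$, Lemma~\ref{lem:lip} gives the bound $C\rho\le C\lambda^r$. For $r\le1$, operator monotonicity of $t^r$ gives $\wh W^r\preceq(V+C\rho)^r\preceq V^r+(C\rho)^r$. The same holds with $V$ and $\wh W$ exchanged, and $\rho^r\le\lambda^r$. This proves the claim.

Now write
\[
\wh f_\lambda-\fs=g_\lambda(\wh W)(\wh w-\wh W\fs)-\big(I-\wh Wg_\lambda(\wh W)\big)\big(\wh W^r+(V^r-\wh W^r)\big)h_\star .
\]
Using $\sqrt{t+\lambda}\le\sqrt t+\sqrt\lambda$, Definition~\ref{def:filter} and $r+1/2\le\tau$, we find
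\[
\norm{(\wh W+\lambda)^{1/2}(\wh f_\lambda-\fs)}\le2E\lambda^{-1/2}C\rho+2FR\lambda^{r+1/2}+2FR\lambda^{1/2}C\lambda^r\le C'\lambda^{r+1/2}.
\]
By \eqref{eq:W} and $\rho\le\lambda$, we have $V+\lambda\preceq(C+1)(\wh W+\lambda)$. Both bounds follow, because $\norm{(V+\lambda)^{1/2}f}^2=\norm f_{L^2(Q_\X)}^2+\lambda\norm f^2$ for $f\in\HX$.
\end{proof}

For the lower bound we add an input region of small test probability. On that region, a change of size $\theta$ in the ratio has a magnified effect on $\fs$.

\begin{proof}[Proof of part \textup{(ii)}]
\emph{Step 1: spaces and kernels.} Let $\X=[0,1]\cup[2,3]$. Put $K_\X(x,x')=k(x-x')$ on $[0,1]^2$, where
\[
k(x)=\frac12+\frac3{\pi^2}\sum_{j\ge1}\frac{\cos(2\pi jx)}{j^2}\in[0,1].
\]
Put $K_\X=1$ on $[2,3]^2$ and $K_\X=0$ elsewhere. Then $\HX$ is the orthogonal sum of the RKHS of $k$ and the span of the unit vector $\one_{[2,3]}$.

Let $\Y$ be the union of the three cells
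\[
\Y_0=\{|y|\le1/2\},\qquad \Y_+=\{1\le|y|\le2\},\qquad \Y_-=\{3\le|y|\le4\}.
\]
Let $K_\Y(y,y')$ be one if $y$ and $y'$ lie in the same cell, and zero otherwise. The cell indicators $\one_0,\one_+,\one_-$ form an orthonormal basis of $\HY$. Both kernels are continuous on their domains.

\emph{Step 2: the problems.} Take $s,\theta$ from \eqref{eq:s}. Take $a,h_a,v,\bar\phi$ as in the periodic case of \eqref{eq:a} on $[0,1]$, extended by zero. Put $q=\theta^{1/(r+1)}\ge\theta$ and $t=3\sqrt2\,s/\norm{h_a}\le Cs^p$. For small $c_0$ we have $q,t\le1/2$.

For $l\in\{0,1\}$, generate $P_l$ as follows. First choose one of the three cells uniformly. Then draw $x$ from the density
\[
\Big(1-\frac{l\,t\theta\,a(x)}{3-2q}\Big)\one_{[0,1]}(x)\quad\text{for }\Y_0,\qquad
\frac{1\pm t\,a(x)}2\,\one_{[0,1]}(x)+\frac12\,\one_{[2,3]}(x)\quad\text{for }\Y_\pm .
\]
If $x\in[0,1]$, draw $y$ uniformly from the chosen cell, so that it has mean zero. If $x\in[2,3]$, draw $y$ from a fixed density on the chosen cell $\Y_\pm$ with mean $\pm1$. For $i\in\{0,1\}$ let
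\[
\eta_i=(3-2q)\one_0+(q+i\theta)\one_++(q-i\theta)\one_- .
\]
This function is nonnegative and has mean one. Under $(P_l,\eta_i)$, the density of the test inputs is
\begin{equation}\label{eq:testdens}
\Big(1-\frac q3+\frac{(i-l)\,t\theta\,a(x)}3\Big)\one_{[0,1]}(x)+\frac q3\,\one_{[2,3]}(x),
\end{equation}
and the test regression function is $\fs=i(\theta/q)\one_{[2,3]}=iq^r\one_{[2,3]}$.

\emph{Step 3: the assumptions.} We have $V\one_{[2,3]}=(q/3)\one_{[2,3]}$, so Assumption~\ref{as:reg} holds for $R\ge3^r$. The operator $U_0$ of $P_0$ is given by
\[
U_0\one_0=\bar\phi/3,\qquad U_0\one_\pm=\big(\bar\phi\pm th_a+\one_{[2,3]}\big)/6 .
\]
With $e=(\one_+-\one_-)/\sqrt2$ we get $U_0e=sv$. On $\mathcal F'=e^\perp$, the operator $U_0$ is injective, does not depend on $s$, and has range orthogonal to $v$. It is therefore bounded below on $\mathcal F'$ by a constant $\kappa>0$. The operator of $P_1$ is $U_0+v\otimes h_0$ with $h_0=-\sqrt2\,s\theta(3-2q)^{-1}\one_0$, and $\norm{h_0}\le s\theta$. Furthermore, $\norm{\eta_i}\le3$, $|\inner{\eta_i,e}|\le\sqrt2\,\theta$, and the training input density is at most one. For small $c_0$, Proposition~\ref{pr:member} gives Assumptions~\ref{as:source} and~\ref{as:cap} with constants independent of $n,m,\delta$.

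\emph{Step 4: testing.} Compare $(P_0,\eta_0)$ with $(P_0,\eta_1)$ if $m\le n$, and with $(P_1,\eta_1)$ otherwise. By \eqref{eq:testdens}, only the test sample changes its law in the first case, and only the training sample does in the second. In each case the $\chi^2$ divergence per observation is at most $t^2\theta^2$. The Kullback--Leibler divergence of the data is thus at most $Nt^2\theta^2\le\frac12\log(1/\delta)$ for small $c_0$.

The two regression functions are at distance $q^r$ in $\HX$. They are at distance $q^{r+1/2}/\sqrt3$ in the seminorm $(\frac q3\int_2^3f^2\dd x)^{1/2}$, which is dominated by the $L^2(Q_\X)$ norm under both problems. Since $q^{r+1}=\theta=c_0^{2\iota}\rho_0$, Lemma~\ref{lem:lecam} gives both lower bounds.
\end{proof}

\subsection{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[\citealp{SZ}, Lemma~2]\label{lem:bern}
Let $\bar\zeta$ be the average of at least $N$ independent copies of a random element $\zeta$ of a separable Hilbert space. Suppose that $\norm\zeta\le H$ almost surely and $\EE\norm\zeta^2\le\Sigma^2$. For $z>0$, with probability at least $1-2\exp(-Nz^2)$,
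\[
\norm{\bar\zeta-\EE\zeta}\le\min\big\{2Hz^2+\sqrt2\,\Sigma z,\ 4Hz\big\}.
\]
\end{lemma}

The cited lemma gives the first bound, in which we may assume $\Sigma\le H$. The second bound follows from the first if $z\le1$, and is trivial if $z>1$.

\begin{lemma}[see \citealp{BS}]\label{lem:lip}
Let $A$ and $A'$ be bounded self-adjoint operators, each with an orthonormal basis of eigenvectors. If $f$ is $L$-Lipschitz on an interval containing both spectra, then $\norm{f(A)-f(A')}_{\HS}\le L\norm{A-A'}_{\HS}$.
\end{lemma}

\begin{proof}
Let $(\alpha_i,e_i)$ and $(\alpha_j',e_j')$ be the eigenpairs. Then
\[
\norm{f(A)-f(A')}_{\HS}^2=\sum_{i,j}\big(f(\alpha_i)-f(\alpha_j')\big)^2\inner{e_i,e_j'}^2\le L^2\sum_{i,j}(\alpha_i-\alpha_j')^2\inner{e_i,e_j'}^2,
\]
and the last sum equals $\norm{A-A'}_{\HS}^2$.
\end{proof}

\begin{lemma}[\citealp{Tsy}, Section~2.2 and Theorem~2.2]\label{lem:lecam}
Suppose that two laws of the data have Kullback--Leibler divergence at most $K$, and that their parameters are at distance at least $2\alpha$ in a pseudometric. Then, under one of the two laws, any given estimator has error at least $\alpha$ with probability at least $\frac14\exp(-K)$. This probability is at least $\delta$ if $K\le\frac12\log(1/\delta)$ and $\delta\le1/16$.
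\end{lemma}

\begin{thebibliography}{99}\small
\bibitem[Azizzadenesheli(2020)]{Azi} K. Azizzadenesheli. Importance weight estimation and generalization in domain adaptation under label shift. arXiv:2011.14251, 2020.
\bibitem[Babii(2020)]{Bab} A. Babii. High-dimensional mixed-frequency IV regression. arXiv:2003.13478, 2020.
\bibitem[Bauer et~al.(2007)]{BPR} F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity}, 23:52--72, 2007.
\bibitem[Birman and Solomyak(2003)]{BS} M. Sh. Birman and M. Solomyak. Double operator integrals in a Hilbert space. \emph{Integral Equations Operator Theory}, 47:131--168, 2003.
\bibitem[Blanchard et~al.(2019)]{BMM} G. Blanchard, P. Math\'e and N. M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.
\bibitem[Caponnetto and De~Vito(2007)]{CDV} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7:331--368, 2007.
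\bibitem[Florens and Van~Bellegem(2015)]{FVB} J.-P. Florens and S. Van Bellegem. Instrumental variable estimation in functional linear models. \emph{J. Econometrics}, 186:465--476, 2015.
\bibitem[Gogolashvili(2026)]{Gog} D. Gogolashvili. Importance weighting correction of regularized least-squares for target shift. arXiv:2210.09709, 2026 version.
\bibitem[Johannes and Schwarz(2012)]{JS} J. Johannes and M. Schwarz. Adaptive Gaussian inverse regression with partially unknown operator. arXiv:1204.1226, 2012.
\bibitem[Kim et~al.(2024)]{Kim} H. Kim, X. Zhang, J. Zhao and Q. Tian. ReTaSA: A nonparametric functional estimation approach for addressing continuous target shift. arXiv:2401.16410, 2024.
\bibitem[Lepskii(1991)]{Lep} O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1991.
\bibitem[Lipton et~al.(2018)]{Lip} Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. In \emph{ICML}, 2018.
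\bibitem[Liu and Guo(2026)]{LG} R.-R. Liu and Z.-C. Guo. Learning under target shift: Optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.
\bibitem[Liu, Wang and Han(2026)]{LWH} Z. Liu, Q. Wang and Y. Han. Domain adaptation under label shift with unobserved target responses: a sieve density ratio weighting approach. arXiv:2612.24489, 2026.
\bibitem[Nguyen et~al.(2016)]{NPS} T. D. Nguyen, M. C. du Plessis and M. Sugiyama. Continuous target shift adaptation in supervised learning. In \emph{Asian Conference on Machine Learning}, 2016.
\bibitem[Nguyen et~al.(2023)]{NZP} D. H. Nguyen, W. Zellinger and S. V. Pereverzyev. On regularized Radon--Nikodym differentiation. arXiv:2308.07887, 2023.
\bibitem[Plato and Vainikko(1990)]{PV} R. Plato and G. Vainikko. On the regularization of projection methods for solving ill-posed problems. \emph{Numer. Math.}, 57:63--79, 1990.
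\bibitem[Saerens et~al.(2002)]{Sae} M. Saerens, P. Latinne and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. \emph{Neural Comput.}, 14:21--41, 2002.
\bibitem[Shimodaira(2000)]{Shi} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference}, 90:227--244, 2000.
\bibitem[Smale and Zhou(2007)]{SZ} S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.}, 26:153--172, 2007.
\bibitem[Sugiyama et~al.(2012)]{SSK} M. Sugiyama, T. Suzuki and T. Kanamori. \emph{Density Ratio Estimation in Machine Learning}. Cambridge University Press, 2012.
\bibitem[Tsybakov(2009)]{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vainikko and Veretennikov(1986)]{VV} G. M. Vainikko and A. Yu. Veretennikov. \emph{Iteration Procedures in Ill-Posed Problems} (in Russian). Nauka, 1986.
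\bibitem[Zellinger et~al.(2023)]{ZKP} W. Zellinger, S. Kindermann and S. V. Pereverzyev. Adaptive learning of density ratios in RKHS. arXiv:2307.16164, 2023.
\bibitem[Zhang et~al.(2013)]{Zha} K. Zhang, B. Sch\"olkopf, K. Muandet and Z. Wang. Domain adaptation under target and conditional shift. In \emph{ICML}, 2013.
\end{thebibliography}

\end{document}
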